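# Convergence rates in distribution for high dimensional Smolyak interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate the law of a map $u:U\to\mathbb R^m$ under the uniform product measure on $U=[-1,1]^{\mathbb N}$ from $N$ point values. The map is $(\boldsymbol b,\varepsilon)$-holomorphic with $b_j\sim j^{-r}$, $r>1$. Under a nondegeneracy condition on its gradient, which holds on an open and dense set of such maps, the law of a Smolyak interpolant converges in total variation with every rate below $2r-1$. The densities converge with the same rate in every $C^k$ norm. This is the rate known for the mean, and twice the $L^2$ rate of the interpolant.

For scalar maps whose characteristic function decays like $\exp(-c|\lambda|^{1/\sigma})$, $\sigma\ge r$, we determine the optimal rate for the distribution function among deterministic methods with a priori chosen nodes. It equals $2r-1$ for $\sigma\le 2r-1$, and $(r-\frac12)\frac{\sigma-1}{\sigma-r}$ for larger $\sigma$. If $\sigma<(4r-1)/3$, which includes the generic case, every rate below $2r-1$ is also attained in terms of total cost. Nondegeneracy is verified for linearly independent observations of a diffusion equation with positive source and a multilevel coefficient with $r>2$.

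Key words: Smolyak interpolation, density estimation, failure probability, holomorphy, weak convergence

## 1 Introduction

Many tasks in uncertainty quantification amount to computing
$$\int_U\phi(u(\boldsymbol y))\,\mathrm d\mu(\boldsymbol y),\qquad U=[-1,1]^{\mathbb N},\tag{1.1}$$
where $\mu$ is the uniform product probability measure, $u:U\to\mathbb R^m$ collects outputs of a forward model, and $\phi$ is not smooth. Failure probabilities correspond to indicator functions, and values of the density to Dirac measures. Each evaluation of $u$ may require solving a partial differential equation, so few evaluations should be used.

For large classes of models, $u$ is $(\boldsymbol b,\varepsilon)$-holomorphic with a decreasing sequence $\boldsymbol b\in\ell^p$, $p\in(0,1)$; see [7, 5]. Put $r=1/p$. Such maps can be interpolated on sparse grids with the uniform rate $r-1$ [4, 5], and in $L^2$ no method can exceed the rate $r-\frac12$ on the whole class [1]. Zech and Schwab [16] discovered that the mean is much easier to compute. Monomials containing some variable to the first power are annihilated both by $\mu$ and by Smolyak quadrature, and the remaining ones give the rate $2r-1$. See [9] for a recent fully discrete analysis.

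That argument needs a smooth integrand, and considerably less is known about (1.1). One approach is to smooth the integrand by preintegration and apply a quasi-Monte Carlo rule. For elliptic problems with Gaussian parameters and a monotone direction this gives rates arbitrarily close to $1$ [10]. As pointed out there, the method does not extend to uniform parameters. Another approach is to replace $u$ by a surrogate. The existing analyses [3, 8, 13] treat finitely many parameters and bound the error in the density by a norm of the surrogate error. In our setting, a bound that is linear in the $L^2$ error or a stronger norm cannot give more than $r-\frac12$. Adjoint corrections [12] double the order of output functionals, but they need the differential operator and its adjoint, whereas we use only values of $u$.

Our main result is that the rate $2r-1$ extends, up to an arbitrarily small loss, from the mean to the entire law. Thm. 3.5 shows this for the density of one Smolyak interpolant, and hence for (1.1) simultaneously for all bounded measurable $\phi$. The grid does not depend on $u$ or $r$. The hypothesis is that, uniformly on $U$, at least $cn$ partial derivatives with index beyond $n$ have size at least $cn^{-\sigma}$, for some $\sigma<2r-1$. It holds with $\sigma=r$ on an open and dense set of maps (Prop. 2.4), and for those maps the $L^2$ rate of the interpolant is exactly $r-\frac12$. The situation resembles the Euler scheme for nondegenerate diffusions, whose weak order is twice its strong order even for measurable test functions [2]. The proofs are different.

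We work with the characteristic function $\int_U e^{\mathrm i\lambda\cdot u}\,\mathrm d\mu$. Nondegeneracy confines the relevant frequencies to $|\lambda|\lesssim(\log N)^\sigma$. The quadrature bound of [16] cannot simply be applied to $e^{\mathrm i\lambda\cdot u}$, since its constant deteriorates as the deviation of the integrand grows (cp. [16, Sec. 4.2]). We linearize in the interpolation error instead. Monomials with a linear factor $y_j$ then no longer vanish, but they gain a factor of order $|\lambda|b_j$. On a suitably enlarged grid this gain suffices for the full rate when $\sigma\le2r-1$.

The second contribution is that this threshold is sharp. For scalar maps whose law has Gevrey smoothness $\sigma\ge r$, the optimal rate of deterministic methods with a priori chosen nodes is
$$\alpha(\sigma):=\begin{cases}2r-1&\text{if }\sigma\le 2r-1,\\[2pt] \left(r-\frac12\right)\dfrac{\sigma-1}{\sigma-r}&\text{if }\sigma>2r-1,\end{cases}\tag{1.2}$$
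see Thms. 3.7 and 4.1. Thus the rate falls continuously from the quadrature rate to the approximation rate as $\sigma\to\infty$.

These results count evaluations of $u$. For $\sigma<(4r-1)/3$, Thm. 3.8 gives a variant whose number of arithmetic operations is also near linear. All statements are asymptotic, and the preasymptotic range may be large.

### 1.1 Outline

Section 2 introduces the function classes and bounds their characteristic functions. Section 3 contains the convergence results and the complexity analysis. Lower bounds are proved in Section 4, and examples are given in Section 5.

### 1.2 Notation and preliminaries

We write $\mathcal F$ for the set of finitely supported multiindices, and use $|\nu|$, $\nu!$ and $\boldsymbol y^\nu$ as usual. For a finite set $S\subset\mathbb N$, let $1_S\in\mathcal F$ be its indicator, $\boldsymbol y^S:=\prod_{j\in S}y_j$ and $\partial^S:=\prod_{j\in S}\partial_j$. We put $\operatorname{sinc}t:=\sin t/t$. The space $\mathbb C^m$ carries the Euclidean norm. The complexification $X_{\mathbb C}$ of a real Banach space $X$ is normed by $\|x_1+\mathrm ix_2\|:=\sup_{\|x^*\|\le1}|x^*(x_1)+\mathrm ix^*(x_2)|$. Estimates that are linear in an $X$-valued function therefore reduce to the case $X=\mathbb R$.

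Throughout, $r>1$ and $\theta>0$ are fixed, and
$$b_j:=\theta j^{-r},\qquad \beta_n:=\sum_{j>n}b_j,\qquad\|\boldsymbol z\|_b:=\sum_{j}b_j|z_j|.$$
Note that $\beta_n\le Cn^{1-r}$. Constants $C$ and terms $o(1)$ may depend on the fixed parameters, on bounds for the norms of the maps involved, and on the constants in Def. 2.3. They depend on the maps in no other way. Estimates containing $o(1)$ are meant for sufficiently large $M$ or $N$.

## 2 Holomorphic maps and their characteristic functions

### 2.1 Holomorphy

The set $U$ is compact in the complex Banach space normed by $\|\cdot\|_b$. Let $O$ be the open convex set of points at distance less than $1$ from $U$.

**Definition 2.1.** *The space $H(X)$ consists of the bounded holomorphic maps $f:O\to X_{\mathbb C}$ with $f(U)\subset X$. Its norm is $\|f\|:=\sup_O\|f(\cdot)\|$.*

Suppose that $f$ is $(\boldsymbol b',\varepsilon)$-holomorphic in the sense of [16, Assumption 2.1], with decreasing $\boldsymbol b'\in\ell^p$. Then $b_j'\le Cj^{-1/p}$, and $f\in H(X)$ for $r=1/p$ and $\theta=C/\varepsilon$. Indeed, for $\boldsymbol z\in O$ the radii $1+\operatorname{dist}(z_j,[-1,1])$ are admissible in that assumption.

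At points $\boldsymbol z,\boldsymbol z'$ within distance $\frac12$ of $U$, Cauchy's estimates give
$$|\partial_jf(\boldsymbol z)|\le2\|f\|b_j,\qquad|\partial_jf(\boldsymbol z)-\partial_jf(\boldsymbol z')|\le16\|f\|\,b_j\|\boldsymbol z-\boldsymbol z'\|_b.\tag{2.1}$$

Given $L\in\mathbb N$, we split $\nu=\nu_E+\nu_F$ into its parts supported in $[1,L]$ and in $(L,\infty)$. With the Chebyshev polynomials $T_n$, define
$$P_\nu(\boldsymbol y):=\boldsymbol y^{\nu_F}\prod_{j\le L}T_{\nu_j}(y_j),\qquad Z_L:=[-1,1]^L\times\prod_{j>L}\{|z_j|\le2\}.$$

**Lemma 2.2.** *Let $\kappa:=1+1/(4\beta_0)$ and $4\mathrm e\beta_L<1$. Every $f\in H(\mathbb R)$ has an expansion $f=\sum_\nu f_\nu P_\nu$, converging absolutely and uniformly on $Z_L$, with*
$$|f_\nu|\le2^L\|f\|\,\kappa^{-|\nu_E|}\,\frac{|\nu_F|!}{\nu_F!}\,(2\mathrm e\boldsymbol b)^{\nu_F}.\tag{2.2}$$

*Proof.* Expand in Chebyshev polynomials in the first $L$ variables and in Taylor series at $0$ in the others. For $j\le L$, let $z_j$ range over the Bernstein ellipse with parameter $\kappa$, which lies within distance $\kappa-1$ of $[-1,1]$. For $j\in\operatorname{supp}\nu_F$, let $|z_j|\le\nu_j/(2|\nu_F|b_j)$, and set all other variables to zero. These points are within distance $\frac34$ of $U$. Cauchy's estimate gives
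$$|f_\nu|\le2^L\|f\|\kappa^{-|\nu_E|}\prod_{j\in\operatorname{supp}\nu_F}(2|\nu_F|b_j/\nu_j)^{\nu_j},$$
and (2.2) follows from $k!\le k^k\le\mathrm e^kk!$. By the multinomial theorem, $\sum_\nu|f_\nu|2^{|\nu_F|}<\infty$. The series equals $f$ at finitely supported points of $Z_L$, and hence everywhere on $Z_L$ by continuity. □

### 2.2 Nondegeneracy

**Definition 2.3.** *A map $u\in H(\mathbb R^m)$ is nondegenerate of order $\sigma$ if there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $\boldsymbol y\in U$ and all unit vectors $\xi\in\mathbb R^m$,*
$$\#\{j>n:|\xi\cdot\partial_ju(\boldsymbol y)|\ge cn^{-\sigma}\}\ge cn.\tag{2.3}$$

By (2.1), necessarily $\sigma\ge r$. The smallest possible order is the typical one.

**Proposition 2.4.** *Let $u\in H(\mathbb R^m)$ and $\eta>0$, and let $\zeta_1,\zeta_2,\dots$ be independent and uniform on the ball of radius $\eta$ in $\mathbb R^m$. Then $u+\sum_jb_jy_j\zeta_j$ is almost surely nondegenerate of order $r$. The maps that are nondegenerate of order $r$ form an open and dense subset of $H(\mathbb R^m)$.*

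*Proof.* Put $g_j(\boldsymbol y,\xi):=\xi\cdot(\partial_ju(\boldsymbol y)/b_j+\zeta_j)$. Choose $c>0$ such that $\mathbb P(|a+\xi\cdot\zeta_j|<2c)\le\frac1{16}$ for all $a\in\mathbb R$ and all unit vectors $\xi$. By (2.1), the $g_j$ have a common deterministic Lipschitz constant on the compact set $U\times S^{m-1}$. Hence there is a finite deterministic net such that every $(\boldsymbol y,\xi)$ has a net point at which all $g_j$ differ by at most $c$ from $g_j(\boldsymbol y,\xi)$.

At a fixed net point, the probability that $|g_j|<2c$ for at least half of the indices $j\in(n,2n]$ is at most $2^n16^{-n/2}=2^{-n}$. By the Borel–Cantelli lemma, almost surely the following holds for all large $n$: at every $(\boldsymbol y,\xi)$, at least $n/2$ of these indices satisfy $|g_j|\ge c$. This gives (2.3) with $\sigma=r$ and a smaller constant.

The perturbation has norm at most $\eta(1+\beta_0)$, which proves density. Openness follows from the first bound in (2.1). □

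### 2.3 Decay of characteristic functions

**Lemma 2.5.** *Let $u$ be nondegenerate of order $\sigma<2r-1$ with constant $c$, and let $n$ be sufficiently large. Let $g:Z_n\to\mathbb C^m$ and $h:Z_n\to\mathbb C$ be continuous, and holomorphic in each $z_j$, $j>n$. Assume that $g$ is real on $U$ and that $\sup_{Z_n}|g-u|\le cn^{-\sigma}/4$. Then, for $\lambda\in\mathbb R^m$ with $|\lambda|\ge\pi n^\sigma/c$,*
$$\Big|\int_Uh\,e^{\mathrm i\lambda\cdot g}\,\mathrm d\mu\Big|\le\Big(\frac{\pi n^\sigma}{c|\lambda|}\Big)^{cn}\sup_{Z_n}|h|.$$

*Proof.* Let $\xi:=\lambda/|\lambda|$ and fix $\boldsymbol x=(y_1,\dots,y_n)\in[-1,1]^n$. It suffices to bound the integral over the remaining variables. By (2.3) there are a set $B\subset(n,\infty)$ with $|B|=\lceil cn\rceil$ and signs $s_j$ such that $s_j\,\xi\cdot\partial_ju(\boldsymbol x,\boldsymbol 0)\ge cn^{-\sigma}$ for $j\in B$.

Let $\boldsymbol z$ begin with $\boldsymbol x$ and satisfy $|z_j|\le1$ for $j>n$. For $j\in B$, Cauchy's estimate and (2.1) give
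$$|\partial_jg(\boldsymbol z)-\partial_ju(\boldsymbol x,\boldsymbol 0)|\le\tfrac c4n^{-\sigma}+16\|u\|b_n\beta_n\le\tfrac c2n^{-\sigma},$$
because $b_n\beta_n\le Cn^{1-2r}$ and $\sigma<2r-1$. Thus $s_j\operatorname{Re}\,\xi\cdot\partial_jg(\boldsymbol z)\ge\frac c2n^{-\sigma}$.

For each $j\in B$, replace the path $[-1,1]$ by the unit semicircle on which $s_j\operatorname{Im}z_j\ge0$. The other variables stay real. Since $g(\operatorname{Re}\boldsymbol z)$ is real,
$$\operatorname{Im}\,\xi\cdot g(\boldsymbol z)=\int_0^1\sum_{j\in B}\operatorname{Im}z_j\;\operatorname{Re}\,\xi\cdot\partial_jg(\operatorname{Re}\boldsymbol z+\mathrm it\operatorname{Im}\boldsymbol z)\,\mathrm dt\ge\frac c2n^{-\sigma}\sum_{j\in B}|\operatorname{Im}z_j|.$$
With $a:=c|\lambda|n^{-\sigma}/2$, each $j\in B$ therefore contributes a factor at most $\frac12\int_0^\pi e^{-a\sin t}\,\mathrm dt\le\pi/(2a)$. □

**Definition 2.6.** *For $\sigma\ge r$ and $R\ge1$, the class $\mathcal G_\sigma(R)$ consists of all $u\in H(\mathbb R^m)$ with $\|u\|\le R$ and*
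$$\Big|\int_Ue^{\mathrm i\lambda\cdot u}\,\mathrm d\mu\Big|\le R\exp(-|\lambda|^{1/\sigma}/R)\qquad\forall\lambda\in\mathbb R^m.$$

This says that the law of $u$ has a density of Gevrey order $\sigma$. Apply Lemma 2.5 with $g=u$, $h=1$ and $n=\lfloor(c|\lambda|/(\mathrm e\pi))^{1/\sigma}\rfloor$. It shows that a map which is nondegenerate of order $\sigma<2r-1$ belongs to $\mathcal G_\sigma(R)$ for some $R$.

## 3 Smolyak interpolation

Let $\chi_0=0,\chi_1,\chi_2,\dots$ be distinct points of $[-1,1]$, and let $I_n$ denote polynomial interpolation at $\chi_0,\dots,\chi_n$. We assume that $\|I_n\|_{L^\infty\to L^\infty}\le(n+1)^\tau$ for some $\tau>0$. Real projections of Leja sequences have this property [6], and their first three points can be reordered to start at $0$. With $I_{-1}:=0$ and a finite downward closed set $\Lambda\subset\mathcal F$, put
$$\Delta_\nu:=\bigotimes_j(I_{\nu_j}-I_{\nu_j-1}),\qquad I_\Lambda:=\sum_{\nu\in\Lambda}\Delta_\nu.$$
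The operator $I_\Lambda$ uses $|\Lambda|$ function values [4], and its integral is the Smolyak quadrature of [16].

As in [16], we treat degree one like degree two: $\hat n:=2$ if $n=1$, and $\hat n:=n$ otherwise. For a large integer $M$ let
$$K:=\log M,\qquad L:=\Big\lceil\frac K{\log^2K}\Big\rceil,\qquad\omega_j:=\begin{cases}1+1/\log K&\text{if }j\le L,\\2j/L&\text{if }j>L,\end{cases}$$
and define the downward closed set
$$\Lambda_M:=\{\nu\in\mathcal F:\boldsymbol\omega^{\hat\nu}\le M^2\},\qquad N:=|\Lambda_M|.\tag{3.1}$$
We abbreviate $f_M:=I_{\Lambda_M}f$. Note that $L=K^{1+o(1)}$ and $C^L=M^{o(1)}$. Compared with [16], the weights of the later variables are divided by $L$. This enlarges the grid by only a subpolynomial factor.

**Lemma 3.1.** *It holds that $M\le N\le\sum_{\nu\in\Lambda_M}\prod_j(1+\nu_j)\le M^{1+o(1)}$.*

*Proof.* The set $\Lambda_M$ contains the $j$th unit multiindex for all $j\le M$. For $\delta\in(0,1)$, the sum is at most
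$$M^{1+\delta}\prod_j\Big(1+\sum_{n\ge1}(1+n)\,\omega_j^{-(1+\delta)\hat n/2}\Big).$$
A factor with $j\le L$ is at most $C\log^2K$. A factor with $j>L$ is at most $1+C\omega_j^{-1-\delta}$, and $\sum_{j>L}\omega_j^{-1-\delta}\le L/\delta$. The product is therefore $M^{o(1)}$ for each $\delta$. □

In particular, any budget of $N'$ evaluations can be met with $M=(N')^{1-o(1)}$.

### 3.1 Weak error bounds

Let $S(\nu):=\{j>L:\nu_j=1\}$.

**Lemma 3.2.** *For $\nu\in\Lambda_M$ we have $I_{\Lambda_M}P_\nu=P_\nu$. For every $\nu\in\mathcal F$,*
$$P_\nu-I_{\Lambda_M}P_\nu=\boldsymbol y^{S(\nu)}Y_\nu,$$
*where $Y_\nu$ is a polynomial in the variables indexed by $\operatorname{supp}\nu\setminus S(\nu)$. On $Z_L$, both $\boldsymbol y^{S(\nu)}Y_\nu$ and $Y_\nu$ are bounded by $\pi_\nu:=C^{|\nu_F|}\prod_{j\le L}(1+\nu_j)^{\tau+2}$.*

*Proof.* The difference is the sum of $\Delta_\eta P_\nu$ over $\eta\le\nu$ with $\eta\notin\Lambda_M$. This sum is empty if $\nu\in\Lambda_M$. Since $\chi_0=0$, the operator $I_n-I_{n-1}$ maps $y$ to $y$ for $n=1$ and to $0$ otherwise. This gives the factorization.

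There are at most $\prod_j(1+\nu_j)$ summands. Each is a product over $j\in\operatorname{supp}\nu$ of univariate polynomials of degree at most $\nu_j$, bounded by $2(1+\nu_j)^\tau$ on $[-1,1]$. By Bernstein's lemma, such a polynomial is at most $5^{\nu_j}$ times this bound on $\{|z|\le2\}$. □

The next proposition is the central estimate. The parameter $\vartheta$ is zero except in Section 3.3.

**Proposition 3.3.** *Let $0\le\vartheta<r-1$, and let $f=\sum_\nu f_\nu P_\nu$ on $Z_L$, with complex coefficients satisfying*
$$|f_\nu|\le M^{o(1)}\kappa^{-|\nu_E|}\frac{|\nu_F|!}{\nu_F!}(\Theta\boldsymbol b)^{\nu_F},\qquad\Theta\le K^{\vartheta+o(1)}.\tag{3.2}$$
*Let $\sigma\ge r$, and let $w:O\to\mathbb C$ be holomorphic with*
$$\sup_U|\partial^Sw|\le C\,\Gamma^{|S|}\boldsymbol b^S\quad\text{for all }S\subset(L,\infty)\text{ with }|S|\le K,\qquad\Gamma\le K^{\sigma+o(1)}.\tag{3.3}$$
*Then*

*(i) $\sup_{Z_L}|f-f_M|\le M^{-(r-1)+o(1)}$;*

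*(ii) $\|f-f_M\|_{L^2(U)}\le M^{-(r-1/2)+o(1)}$;*

*(iii) $|\int_Uw\,(f-f_M)\,\mathrm d\mu|\le M^{-(2r-1)+o(1)}$ if $\sigma+\vartheta<2r-1$;*

*(iv) $|\int_Uw\,(f-f_M)\,\mathrm d\mu|\le M^{-\alpha(\sigma)+o(1)}$ if $\vartheta=0$.*

*Proof.* **1st Step: terms of high degree.** By (3.2) and the multinomial theorem,
$$\sum_{|\nu_F|=k}|f_\nu|\pi_\nu\le M^{o(1)}(C\Theta\beta_L)^k,\qquad C\Theta\beta_L\le K^{\vartheta+1-r+o(1)}.$$
Hence $f-f_M=\sum_{\nu\notin\Lambda_M}f_\nu\boldsymbol y^{S(\nu)}Y_\nu$ converges absolutely on $Z_L$. The terms with $|\nu_F|>K$ contribute $O(M^{-a})$ for every $a>0$, and we discard them.

**2nd Step: a product bound.** Fix $0<s<2r-1$. For the remaining $\nu$ we have $1\le M^{-s}\boldsymbol\omega^{s\hat\nu/2}$ and $|\nu_F|!\le K^{|\nu_F|}$. With $x_j:=CK\Theta b_j$ it follows that
$$|f_\nu|\pi_\nu\le M^{-s+o(1)}\prod_ja_j(\nu_j),\qquad a_j(n):=\begin{cases}(1+n)^{\tau+2}\kappa^{-n}\omega_j^{s\hat n/2}&\text{if }j\le L,\\x_j^n\,\omega_j^{s\hat n/2}&\text{if }j>L.\end{cases}\tag{3.4}$$
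For $J\ge L$ we use the elementary bounds
$$\sum_{j>J}j^{-a}\omega_j^t\le CJ^{1-a}(J/L)^t\quad(t<a-1),\qquad\sum_{L<j\le J}j^{-a}\omega_j^t\le CJ^{1-a}(J/L)^t\quad(t>a-1).\tag{3.5}$$

For $j\le L$ we have $\sum_na_j(n)\le C$, since these $\omega_j$ tend to $1$ as $M\to\infty$. For $j>L$ we have $x_j\omega_j^{s/2}\le CK\Theta L^{-r}\le\frac12$. Therefore
$$\sum_{j>L}\sum_{n\ge2}a_j(n)\le2\sum_{j>L}x_j^2\omega_j^s\le K^{3+2\vartheta-2r+o(1)}=o(K),$$
and consequently
$$\sum_{\nu':\,S(\nu')=\emptyset}\ \prod_ja_j(\nu'_j)\le M^{o(1)}.\tag{3.6}$$
It remains to sum over the linear factors, for which $a_j(1)=x_j\omega_j^s$. If $s<r-1$, then $\sum_{j>L}a_j(1)\le K^{2+\vartheta-r+o(1)}=o(K)$. The triangle inequality now gives (i).

**3rd Step: cancellation in the linear factors.** Let $L\le J\le\infty$. Write uniquely $\nu=\nu'+1_A+1_B$, where $A=S(\nu)\cap(L,J]$ and $B=S(\nu)\cap(J,\infty)$. For fixed $\nu'$ and $B$, let
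$$g_{\nu',B}:=\sum_Af_\nu\,\boldsymbol y^AY_\nu,$$
the sum running over those $A$ for which $\nu\notin\Lambda_M$ and $|\nu_F|\le K$. The $Y_\nu$ depend only on the variables in $\operatorname{supp}\nu'$, so the summands are orthogonal in $L^2(U)$. By (3.4),
$$\|g_{\nu',B}\|_{L^2}\le M^{-s+o(1)}\prod_ja_j(\nu'_j)\prod_{j\in B}a_j(1)\prod_{L<j\le J}(1+a_j(1)^2)^{1/2}.\tag{3.7}$$
Take $J=\infty$ and $s<r-\frac12$. Then $B=\emptyset$ and $\sum_{j>L}a_j(1)^2\le K^{3+2\vartheta-2r+o(1)}=o(K)$. Summing (3.7) with the help of (3.6) proves (ii).

In general, $g_{\nu',B}$ does not depend on the variables in $B$. We apply the identity
$$\int_{-1}^1y\,\psi(y)\,\mathrm dy=\int_{-1}^1\frac{1-y^2}2\,\psi'(y)\,\mathrm dy\tag{3.8}$$
in each of them. With (3.3) this gives $|\int_Uw\,\boldsymbol y^Bg_{\nu',B}\,\mathrm d\mu|\le C\Gamma^{|B|}\boldsymbol b^B\|g_{\nu',B}\|_{L^2}$. Summation over $\nu'$ and $B$ yields
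$$\Big|\int_Uw\,(f-f_M)\,\mathrm d\mu\Big|\le M^{-s+o(1)}e^{\Sigma_1+\Sigma_2},\qquad\Sigma_1:=\sum_{L<j\le J}x_j^2\omega_j^{2s},\quad\Sigma_2:=\Gamma\sum_{j>J}x_jb_j\omega_j^s.$$

**4th Step: choice of $J$.** For (iii), take $J=L$. Then $\Sigma_1=0$ and $\Sigma_2\le K^{\sigma+\vartheta+2-2r+o(1)}=o(K)$, for every $s<2r-1$. This also proves (iv) for $\sigma<2r-1$.

Now let $\sigma\ge2r-1$ and $\vartheta=0$. Put
$$\gamma:=\frac{2\sigma-1}{2r-1}>1,\qquad\text{so that}\qquad\alpha(\sigma)=\frac{\sigma-1}{\gamma-1}.\tag{3.9}$$
Take $J=\lceil K^\gamma\rceil$ and $r-\frac12<s<\alpha(\sigma)$, and let $\delta:=\sigma-1-s(\gamma-1)>0$. By (3.5),
$$\Sigma_1\le K^{2-\gamma(2r-1)+2s(\gamma-1)+o(1)}=K^{1-2\delta+o(1)},\qquad\Sigma_2\le K^{\sigma+1-\gamma(2r-1)+s(\gamma-1)+o(1)}=K^{1-\delta+o(1)}.$$
Both are $o(K)$. Letting $s$ increase to $\alpha(\sigma)$ proves (iv). □

### 3.2 Convergence in distribution

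For $u\in H(\mathbb R^m)$ and $v\in H(X)$, define
$$\Phi(\lambda):=\int_Uv\,e^{\mathrm i\lambda\cdot u}\,\mathrm d\mu,\qquad\Phi_M(\lambda):=\int_Uv_M\,e^{\mathrm i\lambda\cdot u_M}\,\mathrm d\mu,\qquad\lambda_M:=(K\log^2K)^\sigma.$$
For $v=1$ these are the characteristic functions of $u$ and $u_M$. The following bound needs no nondegeneracy.

**Proposition 3.4.** *For every $\sigma\ge r$,*
$$\sup_{|\lambda|\le\lambda_M}\|\Phi(\lambda)-\Phi_M(\lambda)\|\le M^{-\alpha(\sigma)+o(1)}.$$

*Proof.* We may assume $X=\mathbb R$. By Lemma 2.2, $v$ and the components of $u$ satisfy (3.2) with $\vartheta=0$.

We check (3.3) for $w=ve^{\mathrm i\lambda\cdot u}$. Let $\boldsymbol y\in U$, $1\le k=|S|\le K$ and $\delta:=\min\{\frac12,k/|\lambda|\}$. For $\|\boldsymbol z-\boldsymbol y\|_b\le\delta$, (2.1) gives $|\operatorname{Im}\lambda\cdot u(\boldsymbol z)|\le2\|u\|k$. Cauchy's estimate with the radii $\delta/(kb_j)$, $j\in S$, then yields (3.3) with $\Gamma=e^{2\|u\|}\max\{2K,\lambda_M\}$. The same applies to $w=e^{\mathrm i\lambda\cdot u}$.

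With the real function $t:=\lambda\cdot(u_M-u)$,
$$v_Me^{\mathrm i\lambda\cdot u_M}-ve^{\mathrm i\lambda\cdot u}=e^{\mathrm i\lambda\cdot u}\Big[(v_M-v)+\mathrm ivt+(v_M-v)(e^{\mathrm it}-1)+v(e^{\mathrm it}-1-\mathrm it)\Big].$$
The integrals of the first two terms are bounded by Prop. 3.3 (iv), since $\lambda_M=M^{o(1)}$. The last two terms are at most $|v_M-v||t|+\|v\|t^2/2$ in modulus. By Prop. 3.3 (ii), their integral is at most $M^{-(2r-1)+o(1)}$. □

We can now state the main result. For $v=1$, the functions $q$ and $q_M$ below are the probability densities of $u$ and $u_M$.

**Theorem 3.5.** *Let $u\in H(\mathbb R^m)$ be nondegenerate of order $\sigma<2r-1$, and let $v\in H(X)$, $k\in\mathbb N_0$ and $\varepsilon>0$. For all sufficiently large $M$ there are $q,q_M\in C^k(\mathbb R^m;X)$ such that, for every bounded Borel function $\phi$,*
$$\int_Uv\,\phi(u)\,\mathrm d\mu=\int_{\mathbb R^m}\phi\,q\,\mathrm dt,\qquad\int_Uv_M\,\phi(u_M)\,\mathrm d\mu=\int_{\mathbb R^m}\phi\,q_M\,\mathrm dt.$$
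*With $N=|\Lambda_M|$ they satisfy*
$$\|q-q_M\|_{C^k(\mathbb R^m;X)}\le CN^{-(2r-1)+\varepsilon}.\tag{3.10}$$
*In particular,*
$$\sup_{|\phi|\le1}\Big\|\int_Uv\,\phi(u)\,\mathrm d\mu-\int_Uv_M\,\phi(u_M)\,\mathrm d\mu\Big\|_X\le CN^{-(2r-1)+\varepsilon}.\tag{3.11}$$

*Proof.* Let $n:=\lceil K\log K\rceil$. Then $Z_n\subset Z_L$, and $\pi n^\sigma/c\le\lambda_M/\mathrm e$ for large $M$. By Prop. 3.3 (i), we have $\sup_{Z_n}|u_M-u|\le cn^{-\sigma}/4$, and $v_M$ is bounded on $Z_n$ uniformly in $M$. Lemma 2.5 therefore applies to both $(u,v)$ and $(u_M,v_M)$, after composition with functionals on $X$. It gives
$$\|\Phi(\lambda)\|+\|\Phi_M(\lambda)\|\le Ce^{-cn}(\lambda_M/|\lambda|)^{cn}\qquad\text{for }|\lambda|\ge\lambda_M.$$
Once $cn\ge k+m+1$, both functions are integrable against $(1+|\lambda|)^k$. Their inverse Fourier transforms are the required $q$ and $q_M$. By Prop. 3.4,
$$\|q-q_M\|_{C^k}\le C\int_{\mathbb R^m}(1+|\lambda|)^k\|\Phi-\Phi_M\|\,\mathrm d\lambda\le C\lambda_M^{k+m}\big(M^{-(2r-1)+o(1)}+M^{-c\log K}\big).$$
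Lemma 3.1 gives (3.10). Both densities are supported in the ball of radius $\|u\|+1$, so (3.11) follows. □

**Remark 3.6.** (a) If $u$ is scalar and nondegenerate of order $r$, then $\|u-u_M\|_{L^2}=N^{-(r-1/2)+o(1)}$. So the law converges at twice the true rate of the interpolant.

The upper bound is Prop. 3.3 (ii). For the lower bound, note that $u_M$ depends only on $\boldsymbol x=(y_1,\dots,y_n)$ with $n=ML$. For fixed $\boldsymbol x$ and $j>n$, (3.8) and (2.1) show that the integral of $(u-u_M)y_j$ over the remaining variables is $\frac13\partial_ju(\boldsymbol x,\boldsymbol 0)+O(n^{1-2r})$. Bessel's inequality and (2.3) give $\|u-u_M\|_{L^2}^2\ge c'n^{1-2r}$ with $c'>0$.

(b) Let $q^v$ and $q^1$ be the densities belonging to $v$ and to $1$. The conditional expectation of $v$ given $u=t$ is $q^v(t)/q^1(t)$. By (3.10), it is approximated with the same rate wherever $q^1$ is bounded below. Convolving both densities with the law of an independent additive noise gives the same statement for posterior means, with a constant independent of the noise.

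For rougher laws we cut off the high frequencies. If $u\in\mathcal G_\sigma(R)$, its density vanishes outside $[-R,R]^m$, and on this cube
$$q(t)=(2R)^{-m}\sum_{\lambda\in(\pi/R)\mathbb Z^m}\Phi(\lambda)e^{-\mathrm i\lambda\cdot t},\tag{3.12}$$
where $v=1$. Let $q_M^*$ be the sum over $|\lambda|\le\lambda_M$ with $\Phi_M$ in place of $\Phi$.

**Theorem 3.7.** *For $\sigma\ge r$, $R\ge1$ and $\varepsilon>0$ there is $C$ such that, for large $M$,*
$$\sup_{u\in\mathcal G_\sigma(R)}\ \sup_{t\in[-R,R]^m}|q(t)-q_M^*(t)|\le CN^{-\alpha(\sigma)+\varepsilon}.$$

*Proof.* The terms of (3.12) with $|\lambda|>\lambda_M$ contribute at most $C\exp(-K\log^2K/(2R))$. There are $O(\lambda_M^m)=M^{o(1)}$ other terms, and Prop. 3.4 applies to each. □

### 3.3 Complexity

So far the cost of extracting statistics from $u_M$ has not been counted. We now assign unit cost to each evaluation of $u$, as in [16], and to each arithmetic operation, comparison and evaluation of an elementary function. The algorithm is of Filon type: a linear phase is integrated exactly and the rest is interpolated. See [15] for such a rule on sparse grids in fixed dimension.

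**Theorem 3.8.** *Let $r\le\sigma<(4r-1)/3$ and $R\ge1$. There is a deterministic algorithm of cost $M^{1+o(1)}$, with nodes independent of $u$, that returns for every $u\in\mathcal G_\sigma(R)$ a trigonometric polynomial with $O(\lambda_M^m)$ terms. This polynomial differs from the density of $u$ by at most $M^{-(2r-1)+o(1)}$ on $[-R,R]^m$.*

*Proof.* By the proof of Thm. 3.7, it suffices to compute $\Phi(\lambda)$, for $v=1$ and one $\lambda$ with $|\lambda|\le\lambda_M$, with the stated cost and accuracy.

**1st Step: truncation.** Set the variables $y_j$, $j>M$, to zero one at a time. Since $y_j$ has mean zero, each step changes $\Phi(\lambda)$ by at most $\sup_U|\partial_j^2e^{\mathrm i\lambda\cdot u}|\le C\lambda_M^2b_j^2$. The total change is at most $M^{-(2r-1)+o(1)}$.

**2nd Step: the first $L$ variables.** As a function of any one of them, the integrand is holomorphic in the Bernstein ellipse with parameter $\kappa$, and is bounded there by $e^{R\lambda_M}$. Integrate in these variables by the tensor product Clenshaw–Curtis rule with $G:=\lceil K\lambda_M\rceil$ points per variable. Its weights are positive and sum to one. Its error is at most $CLe^{R\lambda_M}\kappa^{-G}$, which is negligible, and it has $G^L=M^{o(1)}$ nodes. It remains to integrate over $\boldsymbol y=(y_{L+1},\dots,y_M)$ for one fixed node $\boldsymbol x$.

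**3rd Step: removing the linear phase.** For $L<j\le M$ let $g_j:=(u(\boldsymbol x,\chi_1\mathbf e_j)-u(\boldsymbol x,\boldsymbol 0))/\chi_1$, where $\mathbf e_j$ is the unit vector in the variable $y_j$. By (2.1), $|g_j|\le2Rb_j$ and $|g_j-\partial_ju(\boldsymbol x,\boldsymbol 0)|\le16Rb_j^2$. Put
$$w(\boldsymbol y):=\exp\Big(\mathrm i\sum_j(\lambda\cdot g_j)y_j\Big),\qquad f(\boldsymbol y):=e^{\mathrm i\lambda\cdot u(\boldsymbol x,\boldsymbol y)}/w(\boldsymbol y).$$
Then $w$ satisfies (3.3) with $\Gamma=2R\lambda_M$.

Let $\delta:=(L/\lambda_M)^{1/2}=K^{-\vartheta+o(1)}$, where $\vartheta:=(\sigma-1)/2$. The assumption on $\sigma$ gives $\vartheta<r-1$ and $\sigma+\vartheta<2r-1$. For large $M$ we thus have $\max\{b_L,4\mathrm e\beta_L\}<\delta<\frac12$. For $\|\boldsymbol z\|_b\le\delta$, (2.1) yields
$$\Big|u(\boldsymbol x,\boldsymbol z)-u(\boldsymbol x,\boldsymbol 0)-\sum_jg_jz_j\Big|\le16R(\delta^2+b_L\delta)\le32R\delta^2.$$
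Hence $|f(\boldsymbol z)|\le e^{32RL}=M^{o(1)}$. Cauchy's estimate with the radii $\delta\nu_j/(|\nu|b_j)$ gives (3.2) with $\Theta=\mathrm e/\delta$, and the Taylor series of $f$ converges to $f$ on $Z_L$. By Prop. 3.3 (iii), $\int wf_M\,\mathrm d\mu$ approximates $\int wf\,\mathrm d\mu$ within $M^{-(2r-1)+o(1)}$, uniformly in $\boldsymbol x$ and $\lambda$.

**4th Step: cost.** We have $\int wf_M\,\mathrm d\mu=\sum_\nu\int w\,\Delta_\nu f\,\mathrm d\mu$, where $\nu\in\Lambda_M$ is supported in $(L,M]$. Such $\nu$ satisfy $|\nu|=O(K)$. They can be enumerated by depth-first search at cost $K^{O(1)}$ each, since $\omega_j$ increases with $j$.

Because $w$ is a product, each summand is a tensor product rule with $\prod_j(1+\nu_j)$ nodes. A node has $O(K)$ nonzero entries, so evaluating $f$ there costs $O(K)$. The univariate weights are integrals of polynomials of degree $O(K)$ against exponentials, and are available in closed form at cost $K^{O(1)}$ for each $j$. Every $j\notin\operatorname{supp}\nu$ contributes the factor $\operatorname{sinc}(\lambda\cdot g_j)$. The product of these factors is read off a precomputed binary tree of partial products in $O(K^2)$ operations. By Lemma 3.1, the total cost is $M^{1+o(1)}$. □

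## 4 Lower bounds

Let $m=1$, and write $\operatorname{cdf}_u$ for the distribution function of $u$. Some smoothness of the law is needed for any uniform rate. Indeed, given $N$ nodes there is a nonzero linear function vanishing at all of them, and its distribution function differs from that of $u=0$ by $\frac12$. Define
$$e_N(\sigma,R):=\inf_{\boldsymbol y^1,\dots,\boldsymbol y^N\in U}\ \inf_{\mathcal A}\ \sup_{u\in\mathcal G_\sigma(R)}\big\|\operatorname{cdf}_u-\mathcal A(u(\boldsymbol y^1),\dots,u(\boldsymbol y^N))\big\|_{L^\infty(\mathbb R)},$$
where $\mathcal A$ ranges over arbitrary maps.

**Theorem 4.1.** *Let $\sigma\ge r$, and let $R$ be sufficiently large in terms of $r,\theta,\sigma$. Then*
$$e_N(\sigma,R)=N^{-\alpha(\sigma)+o(1)}.$$
*Moreover, every deterministic algorithm that chooses its $N$ nodes adaptively has worst-case error at least $c'N^{-(2r-1)}$ on $\mathcal G_\sigma(R)$, for some $c'>0$.*

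*Proof.* The upper bound follows by integrating $q_M^*$ in Thm. 3.7. For the lower bounds, let
$$u_0(\boldsymbol y):=\sum_{j\text{ odd}}j^{-\sigma}y_j,\qquad\Phi_0(\lambda):=\int_Ue^{\mathrm i\lambda u_0}\,\mathrm d\mu=\prod_{j\text{ odd}}\operatorname{sinc}(\lambda j^{-\sigma}).$$
Each factor with $|\lambda|j^{-\sigma}\ge\mathrm e$ has modulus at most $1/\mathrm e$. If $h$ depends only on variables with even index, then it is independent of $u_0$. Hence, for large $R$, we have $u_0+h\in\mathcal G_\sigma(R)$ for all such $h$ with $\|h\|\le(2+\beta_0)^2$.

**1st Step: the bound $N^{-(2r-1)}$.** We use a square vanishing at the nodes, as in Stroud's classical argument [14]. Let $\boldsymbol y^1,\dots,\boldsymbol y^N$ be the nodes chosen for the input $u_0$, and let $B:=\{2,4,\dots,4N\}$. Take a vertex $(a_j)_{j\in B}$ of the polytope
$$|a_j|\le b_j\quad(j\in B),\qquad\sum_{j\in B}a_jy_j^i=0\quad(1\le i\le N).$$
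At least $N$ of its coordinates satisfy $|a_j|=b_j$. The function $h:=(\sum_ja_jy_j)^2$ vanishes at the nodes, $\|h\|\le(1+\beta_0)^2$, and $\int_Uh\,\mathrm d\mu\ge Nb_{4N}^2/3$. The algorithm cannot distinguish $u_0$ from $u_0+h$, and the difference of their means is at most $2R\|\operatorname{cdf}_{u_0+h}-\operatorname{cdf}_{u_0}\|_\infty$. This proves the second assertion, and the first one for $\sigma\le2r-1$.

**2nd Step: parameters for $\sigma>2r-1$.** Fix $N$ nodes, and let $\gamma$ be as in (3.9). Let $k$ be minimal such that $n:=\lceil k^\gamma\rceil$ satisfies $D:=\binom nk\ge2N$. From $(n/k)^k\le D\le(\mathrm en/k)^k$ we obtain
$$k^k=N^{1/(\gamma-1)+o(1)},\qquad D=N^{1+o(1)},\qquad(C\log k)^k=N^{o(1)}.\tag{4.1}$$

For $a>0$ we have $\int_1^2\log|\operatorname{sinc}(ta)|\,\mathrm dt\ge-C\log(1+a^2)$. Indeed, the left side is continuous in $a$, of order $a^2$ as $a\to0$, and equal to $-\log a+O(1)$ as $a\to\infty$. Since $\sum_j\log(1+(k/j)^{2\sigma})\le Ck$, averaging over $t$ shows that there is a frequency
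$$\lambda\in[k^\sigma,2k^\sigma]\qquad\text{with}\qquad|\Phi_0(\lambda)|\ge e^{-Ck}=N^{-o(1)}.\tag{4.2}$$

**3rd Step: a polynomial vanishing at the nodes.** Let $B:=\{2,4,\dots,2n\}$, and let $S$ range over the $k$-element subsets of $B$. Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto the space of vectors $(c_S)$ for which $\sum_Sc_S\boldsymbol y^S$ vanishes at all nodes. Its rank is at least $D/2$.

For uniformly random signs $\boldsymbol s\in\{\pm1\}^B$, put $\boldsymbol x:=(\boldsymbol s^S)_S$. Then $\mathbb E|\Pi\boldsymbol x|^2=\operatorname{tr}\Pi\ge D/2$ and $|\Pi\boldsymbol x|^2\le D$. Thus $|\Pi\boldsymbol x|^2\ge D/4$ with probability at least $\frac13$.

Each entry of $\Pi\boldsymbol x$ is a polynomial of degree at most $k$ in $\boldsymbol s$, with $L^2$ norm at most $1$. Bonami's inequality [11, Thm. 9.21] states that such a polynomial has $L^\ell$ norm at most $(\ell-1)^{k/2}$ for $\ell\ge2$. With $\ell=\log k$ we get
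$$\mathbb E\|\Pi\boldsymbol x\|_\infty\le D^{1/\ell}\ell^{k/2}=N^{o(1)}.$$
By Markov's inequality, some $\boldsymbol s$ satisfies both $|\Pi\boldsymbol x|^2\ge D/4$ and $\|\Pi\boldsymbol x\|_\infty\le N^{o(1)}$. Rescaling $\Pi\boldsymbol x$ gives a vector $(c_S)$ in the range of $\Pi$ with
$$|c_S|\le1,\qquad\sum_Sc_S\boldsymbol s^S\ge DN^{-o(1)}.\tag{4.3}$$
With $\eta:=b_{2n}$, define
$$g:=\eta\sum_{j\in B}s_jy_j,\qquad h:=k!\Big(\frac\eta{1+\beta_0}\Big)^k\sum_Sc_S\boldsymbol y^S.$$
On $O$ we have $\eta\sum_{j\in B}|z_j|\le1+\beta_0$, so $\|g\|\le1+\beta_0$ and $\|h\|\le1$. The maps $u_0+g$ and $u_0+g+h$ therefore belong to $\mathcal G_\sigma(R)$, and they agree at the nodes.

**4th Step: separating the laws.** Put $a:=\lambda\eta\asymp k^{\sigma-r\gamma}$. By the choice of $\gamma$ we have $na^2\asymp k$, and in particular $a\to0$. With $\psi(a):=\frac12\int_{-1}^1t\sin(at)\,\mathrm dt\sim a/3$,
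$$\int_Ue^{\mathrm i\lambda g}\boldsymbol y^S\,\mathrm d\mu=(\operatorname{sinc}a)^{n-k}(\mathrm i\psi(a))^k\boldsymbol s^S,\qquad(\operatorname{sinc}a)^{n-k}\ge e^{-Ck}.$$
Using (4.1), (4.3) and $\gamma(2r-1)=2\sigma-1$, we find
$$\Big|\int_Ue^{\mathrm i\lambda g}h\,\mathrm d\mu\Big|\ge N^{-o(1)}k!\,\eta^kDa^k\ge N^{-o(1)}k^{k(1-\sigma)}=N^{-\alpha(\sigma)-o(1)}.$$
By orthogonality of the monomials,
$$\int_Uh^2\,\mathrm d\mu\le(k!\,\eta^k)^2D\le N^{o(1)}k^{2k(1-\sigma)}=N^{-2\alpha(\sigma)+o(1)}.$$
Since $|e^{\mathrm i\lambda h}-1-\mathrm i\lambda h|\le\lambda^2h^2/2$ and $1\le\lambda\le N^{o(1)}$, these bounds and (4.2) give
$$\Big|\Phi_0(\lambda)\int_Ue^{\mathrm i\lambda g}(e^{\mathrm i\lambda h}-1)\,\mathrm d\mu\Big|\ge N^{-\alpha(\sigma)-o(1)}.$$
The left side is the distance at $\lambda$ between the characteristic functions of $u_0+g+h$ and $u_0+g$. Integration by parts bounds it by $2R\lambda\|\operatorname{cdf}_{u_0+g+h}-\operatorname{cdf}_{u_0+g}\|_\infty$. This completes the proof. □

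**Remark 4.2.** All maps in this proof have the same derivatives as $u_0$ in the odd variables. They are therefore nondegenerate of order $\sigma$ with common constants. Hence the rate in Thm. 3.5 cannot be improved, and the theorem, with its uniform constants, fails for every $\sigma>2r-1$ and every a priori choice of nodes.

## 5 Examples

In each example the amplitude $\theta_0>0$ is small enough that the denominators or coefficients are uniformly positive on $U$. The maps then belong to $H$ for sufficiently large $\theta$; see [16, Examples 4.1, 4.2] and [7].

**Example 5.1.** With $a_j=\theta_0j^{-r}$, the model integrands of [16] are $u_1=\prod_j(1+a_jy_j)^{-1}$ and $u_2=(1+\sum_ja_jy_j)^{-1}$. They satisfy $\partial_ju_1=-a_ju_1/(1+a_jy_j)$ and $\partial_ju_2=-a_ju_2^2$, so both are nondegenerate of order $r$. Thms. 3.5 and 3.8 apply for all $r>1$.

**Example 5.2.** Let $r>2$, $a=1+\theta_0\sum_jj^{-r}y_j\sin(\pi jx)$ and $u(\boldsymbol y)=\int_0^1a^{-1}\,\mathrm dx$. This is the value $\varphi(1)$ of the solution of $(a\varphi')'=0$, $\varphi(0)=0$, $a\varphi'(1)=1$. The functions $a^{-2}$ form a compact subset of $C^1[0,1]$ and equal $1$ at both endpoints. Integration by parts and the Riemann–Lebesgue lemma give, uniformly on $U$,
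$$\partial_ju=-\theta_0j^{-r-1}\Big(\frac{1-(-1)^j}\pi+o(1)\Big)\qquad\text{as }j\to\infty.$$
Thus $u$ is nondegenerate of order $r+1<2r-1$.

We turn to arbitrary space dimension. Let $\Omega=(0,1)^d$, and let $\psi\in L^\infty(\mathbb R^d)$ vanish outside $\Omega$ and have nonzero integral. Enumerate the pairs $(l,\boldsymbol k)$, $l\ge0$, $\boldsymbol k\in\{0,\dots,2^l-1\}^d$, by $j\in\mathbb N$ in order of increasing level $l$, so that $j\asymp2^{ld}$. Put
$$\psi_j(x):=\theta_0j^{-r}\psi(2^lx-\boldsymbol k),\qquad a(\boldsymbol y):=1+\sum_jy_j\psi_j,$$
and assume $\sum_j\|\psi_j\|_\infty<1$. Let $\varphi(\boldsymbol y)\in H_0^1(\Omega)$ solve $-\nabla\cdot(a(\boldsymbol y)\nabla\varphi)=f_0$.

**Proposition 5.3.** *Let $f_0\in L^2(\Omega)$ be positive almost everywhere, and let $G_1,\dots,G_m\in H^{-1}(\Omega)$ be linearly independent. Then $u:=(G_i(\varphi))_{i=1}^m$ is nondegenerate of order $r+1$. Consequently Thm. 3.5 applies if $r>2$, for instance with $v=\varphi$, and Thm. 3.8 applies if $r>4$.*

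*Proof.* For a unit vector $\xi$, let $\varphi^*\in H_0^1(\Omega)$ solve the same equation with right-hand side $\sum_i\xi_iG_i\ne0$. Then
$$\xi\cdot\partial_ju(\boldsymbol y)=-\int_\Omega\psi_jW\,\mathrm dx,\qquad W:=\nabla\varphi\cdot\nabla\varphi^*.$$
The function $W$ is not zero. Otherwise, testing the equation for $\varphi$ with $|\varphi^*|$ would give $\int_\Omega f_0|\varphi^*|=\int_\Omega a\operatorname{sign}(\varphi^*)W=0$, and hence $\varphi^*=0$. Since $W\in L^1(\Omega)$ depends continuously on $(\boldsymbol y,\xi)$, these functions form a compact set $\mathcal K\subset L^1(\Omega)\setminus\{0\}$.

Let $A_lW$ take the value $2^{ld}\int_\Omega\psi(2^lx-\boldsymbol k)W\,\mathrm dx$ on the cube $2^{-l}(\boldsymbol k+\Omega)$. The operators $A_l$ are uniformly bounded on $L^1$. Moreover $A_lW\to(\int\psi)W$ in $L^1$ for $W\in C(\overline\Omega)$, and hence for all $W\in L^1$.

We claim that there is $c_1>0$ such that the set $\{|A_lW|\ge c_1\}$ has measure at least $c_1$, for all $W\in\mathcal K$ and all large $l$. If not, there are $l_i\to\infty$ and $W_i\to W\in\mathcal K$ such that $A_{l_i}W_i\to0$ in measure. This contradicts $A_{l_i}W_i\to(\int\psi)W\ne0$ in $L^1$.

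Thus at least $c_12^{ld}$ indices of level $l$ satisfy $|\xi\cdot\partial_ju(\boldsymbol y)|\ge c_1\theta_0j^{-r}2^{-ld}$. Given $n$, take the first level all of whose indices exceed $n$. Then $2^{ld}\asymp n$, and (2.3) holds with $\sigma=r+1$. □

## 6 Conclusions and Generalizations

For holomorphic maps that are nondegenerate of order less than $2r-1$, the doubled rate found in [16] for the mean holds, up to an arbitrarily small loss, for the whole distribution of a Smolyak interpolant. This covers an open and dense set of maps and the diffusion problems of Section 5 with $r>2$. For scalar outputs and deterministic methods with a priori chosen nodes, (1.2) gives the exact dependence of the optimal rate on the Gevrey order of the law.

Two questions remain open. For $\sigma>2r-1$, our lower bound chooses the gradient of $u$ after the nodes are fixed, and adaptive methods might do better than $\alpha(\sigma)$. For $(4r-1)/3\le\sigma\le2r-1$, we obtain the rate $2r-1$ in the number of evaluations but not in total cost. We have also assumed exact evaluations of $u$ throughout, so the spatial discretization error remains to be included.

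## References

[1] B. Adcock, N. Dexter, and S. Moraga. Optimal approximation of infinite-dimensional holomorphic functions. arXiv:2305.18642, 2023.

[2] V. Bally and D. Talay. The law of the Euler scheme for stochastic differential equations. I. Convergence rate of the distribution function. *Probab. Theory Related Fields*, 104:43–60, 1996.

[3] T. Butler, J. D. Jakeman, and T. Wildey. Convergence of probability densities using approximate models for forward and inverse problems in uncertainty quantification. arXiv:1807.00375, 2018.

[4] A. Chkifa, A. Cohen, and C. Schwab. High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs. *Found. Comput. Math.*, 14(4):601–633, 2014.

[5] A. Chkifa, A. Cohen, and C. Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. *J. Math. Pures Appl.*, 103(2):400–428, 2015.

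[6] M. A. Chkifa. On the Lebesgue constant of Leja sequences for the complex unit disk and of their real projection. *J. Approx. Theory*, 166:176–200, 2013.

[7] A. Cohen, R. DeVore, and C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl. (Singap.)*, 9(1):11–47, 2011.

[8] A. Ditkowski, G. Fibich, and A. Sagiv. Density estimation in uncertainty propagation problems using a surrogate model. *SIAM/ASA J. Uncertain. Quantif.*, 8(1):261–300, 2020.

[9] D. Dũng, V. K. Nguyen, D. T. Pham, and C. Schwab. Approximation of PDE solution manifolds: Sparse-grid interpolation and quadrature. arXiv:2601.22825, 2026.

[10] A. D. Gilbert, F. Y. Kuo, and A. Srikumar. Density estimation for elliptic PDE with random input by preintegration and quasi-Monte Carlo methods. arXiv:2402.11807, 2024.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

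[12] N. A. Pierce and M. B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Rev.*, 42(2):247–264, 2000.

[13] A. Sagiv. Spectral convergence of probability densities for forward problems in uncertainty quantification. arXiv:2101.07395, 2021.

[14] A. H. Stroud. Quadrature methods for functions of more than one variable. *Ann. New York Acad. Sci.*, 86:776–791, 1960.

[15] Z. Wu, I. G. Graham, D. Ma, and Z. Zhang. A Filon–Clenshaw–Curtis–Smolyak rule for multi-dimensional oscillatory integrals with application to a UQ problem for the Helmholtz equation. *Math. Comp.*, 2024.

[16] J. Zech and C. Schwab. Convergence rates of high dimensional Smolyak quadrature. Research Report 2017-27, Seminar for Applied Mathematics, ETH Zürich, 2017. Revised version in *ESAIM Math. Model. Numer. Anal.*, 54(4):1259–1307, 2020. Numbering refers to the report.
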